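\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{p_{\text{hit}}}
\newcommand{\pc}{p_{\text{Che}}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}

\title{The Worst-Case Error of Che's Approximation\\ for LRU Caches under Shot Noise Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Che's approximation gives a simple formula for the overall hit probability of an LRU (Least Recently Used) cache under shot noise traffic. In this model, contents of equal size are published according to a Poisson process, and each attracts Poisson requests at a rate that follows a popularity profile. We determine how wrong the formula can be. For a cache of size $C$ and any unimodal profile, its relative error is at most $C^Ce^{-C}/C!<1/\sqrt{2\pi C}$. This holds for every publication rate and every distribution of request volumes with finite mean, and the constant is the best possible for each $C$.

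For log-convex profiles, such as exponential and power law ones, the formula never underestimates the hit probability and its relative error is at most $4/C$. If the profile is unrestricted, the worst-case absolute error does not vanish as $C$ grows, but tends to $0.2036\ldots$ The main step is to prove that a unimodal profile produces inter-request times with decreasing failure rate average.
\end{abstract}

\section{Introduction}\label{sec:intro}

Caches are dimensioned with formulas that predict the hit probability from a description of the traffic. For the LRU policy, the usual formula replaces the random time that a content survives in the cache by a constant. The idea goes back to Fagin~\cite{fagin} and to Che et al.~\cite{che}, and is known as Che's approximation. Fricker et al.~\cite{fricker} explained its accuracy under static popularity. For a fixed catalogue with independent stationary request processes, Jiang et al.~\cite{jiang} proved that the error is $O(\sqrt{\log C/C})$ under regularity conditions on the traffic, where $C$ is the cache size.

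Real catalogues are not fixed, since contents appear, gather requests for a while and are then forgotten. Ahmed et al.~\cite{ahmed} described this behaviour by what is now called the shot noise model, which was later fitted to video traces in~\cite{traverso,olmos14}. Their main theorem expresses the hit probability in terms of the publication rate, the request volumes and the popularity profile. It takes Che's approximation as a hypothesis, and its accuracy is checked by simulation.

Two later works address this hypothesis rigorously. Leonardi and Torrisi~\cite{lt} proved limit theorems for the eviction time and a non-asymptotic error bound. Their bound contains a free parameter and the oscillation of the approximate hit probability around the characteristic time, so it must be evaluated anew for each traffic. Olmos, Graham and Simonian~\cite{ogs} obtained an exact integral formula, and derived from it an expansion whose first correction has order $1/C$. The expansion needs a smoothness condition, and applies when the law of the requests for a content is fixed while the publication rate grows in proportion to $C$. Neither result says how large the error can be for a given cache size, or which features of the traffic keep it small.

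This work answers both questions for the overall hit probability. We prove that the formula of~\cite{ahmed} has relative error at most $C^Ce^{-C}/C!$ whenever the profile is unimodal, with no smoothness condition and no scaling regime. The constant is optimal for every $C$, so the $1/C$ rate of~\cite{ogs} cannot hold uniformly over unimodal profiles. We show that it does hold uniformly over log-convex profiles. For unrestricted profiles, we find the exact limit of the worst-case error, which is positive. Finally, for unimodal profiles we bound the error in the byte hit probability when contents have different sizes, an extension proposed in~\cite{ogs}. Variable sizes have recently been studied in other traffic models, through a mean-field limit in~\cite{gao} and through content-specific approximations in~\cite{che26}.

We start from the exact formula of~\cite{lt,ogs}, and we borrow two classical facts about distributions with decreasing failure rate average (DFRA)~\cite{bp,bc}. The main new ingredient is Lemma~\ref{lem:dfra}, which shows that unimodal profiles generate such distributions.

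\section{Accuracy of Che's approximation under non-stationary conditions}\label{sec:main}

We first fix the model (Sec.~\ref{sec:model}). We then give the main result (Sec.~\ref{sec:hit}) and prove the lemma behind it (Sec.~\ref{sec:dfra}), before turning to log-convex (Sec.~\ref{sec:lc}) and unrestricted (Sec.~\ref{sec:any}) profiles. The examples that match the upper bounds are collected in Sec.~\ref{sec:tight}.

\subsection{The traffic model}\label{sec:model}

Contents are published at the points $\tau_i$ of a Poisson process of rate $\gamma>0$ on $\R$. Their volumes $V_i$ are independent copies of a random variable $V\ge0$ with $0<\E[V]<\infty$. Given the $\tau_i$ and $V_i$, the requests for different contents form independent Poisson processes with rates $V_i\lambda(t-\tau_i)$. The \emph{popularity profile} $\lambda$ is any probability density on $[0,\infty)$, extended by zero to $\R$. The cache holds the $C\ge1$ most recently requested contents, and $\ph$ is the steady-state fraction of requests that find their content there.

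A function on $\R$ is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to its right. A profile is called \emph{nonincreasing} if it is so on $(0,\infty)$. It is called \emph{log-convex} if it is positive and $\log\lambda$ is convex on $(0,\infty)$. A log-convex profile is convex, positive and integrable there, and hence strictly decreasing.

For an integrable rate function $r\ge0$ on $\R$, put $v=\int r$ and $w(s,t)=\int_s^{s+t}r$, and define
\begin{equation}\label{eq:m}
m_r(t)=\int_\R r(s)\,e^{-w(s,t)}ds=\int_\R r(s+t)\,e^{-w(s,t)}ds .
\end{equation}
The two integrals agree because their difference is the integral of $\partial_s e^{-w}$. By Tonelli's theorem,
\begin{align}
\int_0^t m_r(u)\,du&=\int_\R\big(1-e^{-w(s,t)}\big)ds,\label{eq:M}\\
m_r(t)-m_r(t')&=\iint_{t<s'-s<t'}r(s)r(s')\,e^{-\int_s^{s'}r}\,ds\,ds',\qquad 0\le t<t'.\label{eq:gap}
\end{align}
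Taking the random rate $r=V\lambda$, we set
\[
m(t)=\E[m_r(t)],\qquad M(t)=\int_0^t m(u)\,du .
\]
The function $m$ is absolutely continuous and decreases from $m(0)=\E[V]$ to $\E[1-e^{-V}]>0$. Hence $M$ is a concave increasing bijection of $[0,\infty)$. The ratio $m(t)/m(0)$ is the probability that a request is not preceded, within time $t$, by another request for the same content.

\subsection{Cache hit probability}\label{sec:hit}

Theorem~1 of~\cite{ahmed} approximates $\ph$ by
\[
\pc=1-\int_0^\infty\lambda(\tau)\,\frac{\phi_V'\big(-\int_0^{T_C}\lambda(\tau-\theta)d\theta\big)}{\E[V]}\,d\tau,
\qquad
C=\gamma\int_0^\infty\Big[1-\phi_V\Big(-\int_0^{T_C}\lambda(\tau-\theta)d\theta\Big)\Big]d\tau,
\]
where $\phi_V(x)=\E[e^{xV}]$ and the second equation defines $T_C$. By \eqref{eq:m} and \eqref{eq:M}, these equations read $\pc=1-m(T_C)/m(0)$ and $C=\gamma M(T_C)$. We therefore introduce the continuous nondecreasing function
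\begin{equation}\label{eq:H}
H(x)=1-\frac{m(t)}{m(0)},\qquad\text{where }x=\gamma M(t).
\end{equation}
Let $G_C$ be a sum of $C$ independent exponential variables of mean one. Then
\begin{equation}\label{eq:exact}
\pc=H(C),\qquad \ph=\E[H(G_C)].
\end{equation}
The second identity is due to~\cite{lt} and, in this form, to~\cite[Theorem~3 and Eq.~(10)]{ogs}. Its proof is recalled in the Appendix. Our main result compares the two quantities in \eqref{eq:exact}.

\begin{theorem}\label{th:uni}
Consider an LRU cache of size $C\ge1$ under the traffic of Sec.~\ref{sec:model}, with a unimodal profile. For every $\gamma$ and $V$,
\begin{equation}\label{eq:main}
|\ph-\pc|\le\delta_C\,\pc,\qquad\text{where }\ \delta_C=\frac{C^Ce^{-C}}{C!}<\frac1{\sqrt{2\pi C}} .
\end{equation}
If the profile is nonincreasing, then also $\ph\le\pc$. For every $C$, the supremum of $|\ph-\pc|$ over all $\gamma$, $V$ and unimodal $\lambda$ equals $\delta_C$.
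\end{theorem}

The proof depends on the following property of a single content, which is established in Sec.~\ref{sec:dfra}.

\begin{lemma}\label{lem:dfra}
If $r\ge0$ is unimodal with $v=\int r<\infty$, then $m_r(\alpha t)\le v^{1-\alpha}m_r(t)^\alpha$ for all $t>0$ and $0<\alpha<1$.
\end{lemma}

In the language of reliability theory, $m_r/v$ is a DFRA survival function, with an atom at infinity. The DFRA class is closed under mixtures~\cite{bp}, and its total time on test transforms are star-shaped~\cite{bc}. The first half of the next proof repeats these two classical arguments in our notation.

\begin{IEEEproof}[Proof of Theorem~\ref{th:uni}]
Lemma~\ref{lem:dfra} and H\"older's inequality give $m(\alpha t)\le m(0)^{1-\alpha}m(t)^\alpha$. Fix a point $t>0$ at which $m$ is differentiable, and define $\rho\ge0$ by $m(t)=m(0)e^{-\rho t}$. Then $m(u)\le m(0)e^{-\rho u}$ on $[0,t]$, with equality at $u=t$. Differentiating at $t$ and integrating over $[0,t]$ give, respectively,
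\[
-m'(t)\le\rho\,m(t),\qquad \rho\,M(t)\le m(0)-m(t).
\]
Thus $-m'M\le(m(0)-m)\,m$ almost everywhere. This says that the locally absolutely continuous function $(m(0)-m)/M$ has a nonpositive derivative. By \eqref{eq:H},
\begin{equation}\label{eq:star}
H(x)/x\ \text{ is nonincreasing on }(0,\infty).
\end{equation}
Since $H$ is nondecreasing, it follows that
\begin{equation}\label{eq:sandwich}
-\frac{(C-x)^+}{C}\,H(C)\le H(x)-H(C)\le\frac{(x-C)^+}{C}\,H(C).
\end{equation}
Now $\E[G_C]=C$, and the derivative of $x^Ce^{-x}$ is $(C-x)x^{C-1}e^{-x}$. Therefore
\[
\E[(G_C-C)^+]=\E[(C-G_C)^+]=\frac{C^Ce^{-C}}{(C-1)!}=C\delta_C .
\]
Setting $x=G_C$ in \eqref{eq:sandwich} and averaging proves \eqref{eq:main}. The bound on $\delta_C$ is Stirling's inequality.

If $\lambda$ is nonincreasing, then $w(s,t)$ is concave in $t$ for each $s>0$. By the first integral in \eqref{eq:m}, $m$ is a mixture of log-convex functions, and so is log-convex. Hence
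\begin{equation}\label{eq:Hprime}
H'(x)=-\frac{m'(t)}{\gamma\,m(0)\,m(t)}
\end{equation}
is nonincreasing, and Jensen's inequality gives $\ph\le\pc$. Sec.~\ref{sec:tight} shows that $\delta_C$ can be approached.
\end{IEEEproof}

Property \eqref{eq:star} also constrains the true hit probability as a function of the cache size. In particular, the expression proposed in~\cite{ahmed} as an approximation for small caches is an upper bound at all sizes.

\begin{corollary}
For a unimodal profile, $\ph/C$ is nonincreasing in $C$, and
\[
\ph\le\frac{\E[V^2]}{\E[V]^2}\,\frac{C}{\gamma}\int_0^\infty\lambda^2(\tau)\,d\tau .
\]
\end{corollary}
\begin{IEEEproof}
Comparing gamma densities gives $\ph/C=\E[H(G_{C+1})/G_{C+1}]$. By \eqref{eq:star}, this is nonincreasing in $C$ and at most $\lim_{x\to0}H(x)/x$. To bound the limit, note that $M(t)/t\to m(0)$ as $t\to0$, and that $m(0)-m(t)\le\E\int r(s)w(s,t)\,ds\le t\,\E\int r^2$ by the Cauchy--Schwarz inequality.
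\end{IEEEproof}

\subsection{Inter-request times under a unimodal profile}\label{sec:dfra}

The log-convexity argument used above for nonincreasing profiles is not available here, because $m_r$ need not be log-convex when $r$ is only unimodal (see Sec.~\ref{sec:tight}). Instead, we write the desired inequality as the sum of a nonnegative term and a term that may be negative. We bound both in terms of the largest mass that $r$ puts in a window of length $t$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dfra}]
\emph{Step 1: reduction.} We may assume $v>0$. From \eqref{eq:m}, $|m_r(t)-m_{\tilde r}(t)|\le(1+v)\|r-\tilde r\|_1$ for any other rate $\tilde r$. A unimodal $r$ is an $L^1$ limit of finite positive combinations of indicators of nested bounded intervals, and these indicators can be smoothed while keeping a common mode. So we may assume that $r$ is continuously differentiable with compact support.

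The claim is that $t^{-1}\log(v/m_r(t))$ is nonincreasing, that is, $-t\,m_r'(t)\le m_r(t)\log(v/m_r(t))$. Replacing $r(s)$ by $t\,r(ts)$ reduces this to $t=1$. Write
\[
a(s)=r(s),\qquad b(s)=r(s+1),\qquad w(s)=\int_s^{s+1}r,\qquad \theta=\log\frac{v}{m_r(1)},
\]
so that $w'=b-a$ and $-m_r'(1)=\int ab\,e^{-w}$. The function
\[
\psi(y)=e^{-\theta}+(\theta-1-y)e^{-y}=e^{-y}\big(e^{y-\theta}-1-(y-\theta)\big)
\]
is nonnegative, and $\int a\,\psi(w)=\theta\,m_r(1)-\int aw\,e^{-w}$. Since $\int ww'e^{-w}=0$, we obtain
\[
\theta\,m_r(1)+m_r'(1)=P+Q,\qquad P=\int_\R a\,\psi(w)\,ds,\qquad Q=\int_\R f\,e^{-w}ds,
\]
where $f=\frac12(a+b)w-ab=a(w-b)+\frac12ww'$. We must show that $P+Q\ge0$.

Let $\mu$ be a mode of $r$. The function $b-a$ is nonnegative before $\mu-1$, nonincreasing on $[\mu-1,\mu]$ and nonpositive after $\mu$. So there is $s_0\in[\mu-1,\mu]$ with $a(s_0)=b(s_0)=:a_0$, such that $w'\ge0$ before $s_0$ and $w'\le0$ after it. Moreover, $r\ge a_0$ on $[s_0,s_0+1]$ and $r\le a_0$ elsewhere. Put
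\[
c=w(s_0)=\max w>0,\qquad q=1-e^{-c},\qquad d=c-a_0=\int_\R(r-a_0)^+ .
\]

\emph{Step 2: a lower bound on $P$.} Using $a\ge-w'$ on $(s_0,\infty)$, and then minimising over $\theta$, we get
\[
P\ge\int_0^c\psi(y)\,dy=ce^{-\theta}+(\theta-1)q-(q-ce^{-c})\ge q\,\ell(c),
\qquad \ell(c)=\log\frac{c}{1-e^{-c}}-1+\frac{c}{e^c-1}.
\]
We have $\ell(0^+)=0$. Since $2(\cosh c-1)\ge c^2+c^4/12$,
\[
\ell'(c)=\frac1c-\frac{c}{2(\cosh c-1)}\ge\frac{c}{12+c^2}.
\]
Hence $\ell(c)\ge\frac12\log(1+c^2/12)$. The inequality $\log(1+u)\ge2u/(2+u)$ for $u\ge0$ now gives
\begin{equation}\label{eq:P}
P\ge q\,\frac{c^2}{24+c^2}.
\end{equation}

\emph{Step 3: integration by parts in $Q$.} For $s\le s_0$ define
\[
z(s)=\int_0^1u\,\big(r(s+u)-r(s)\big)du,\qquad F=\frac{w^2-a^2}{4}-az,\qquad S=\int_{-\infty}^{s_0}a'z\,ds .
\]
On this range $a'\ge0$. Also $r(s+u)\ge\min(a,b)=a$ for $u\in[0,1]$, so $0\le z\le w-a$. From $z'=b-w-a'/2$ we find $f=F'+a'z$. As $w\le c$,
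\begin{equation}\label{eq:left}
\int_{-\infty}^{s_0}f\,e^{-w}ds\ge e^{-c}\big(F(s_0)+S\big)+\int_{-\infty}^{s_0}F\,w'e^{-w}ds .
\end{equation}
The expression for $f$ is symmetric in $a$ and $b$. So the integral of $fe^{-w}$ over $(s_0,\infty)$ is the left side of \eqref{eq:left} for the reflected rate $r(-s)$, with splitting point $\tilde s_0=-s_0-1$. We mark the quantities of the reflected rate by a tilde, noting that $a_0$, $c$ and $d$ are unchanged. Since $z(s_0)+\tilde z(\tilde s_0)=d$,
\[
F(s_0)+\tilde F(\tilde s_0)=\frac{c^2-a_0^2}{2}-a_0d=\frac{d^2}{2}.
\]
Adding \eqref{eq:left} to its reflected version therefore gives
\begin{equation}\label{eq:B}
Q\ge B+\tilde B,\qquad B=e^{-c}\Big(S+\frac{d^2}4\Big)+\int_{-\infty}^{s_0}F\,w'e^{-w}ds .
\end{equation}

\emph{Step 4: a lower bound on $Q$.} We claim that, for every $s\le s_0$,
\begin{equation}\label{eq:two}
F\ge\frac34z^2-\frac12wz\qquad\text{and}\qquad S+\frac{d^2}{4}\ge\frac{z^2}{5}.
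\end{equation}
The first inequality holds because $F$ is decreasing in $a\ge0$ for fixed $w$ and $z$, and $a\le w-z$.

For the second, let $g=\min(r,a_0)$. This function is Lipschitz, nondecreasing on $(-\infty,s_0+1]$, and equal to $r$ on $(-\infty,s_0]$. For $s\le s_0$ put $z_1(s)=\int_0^1u\,(g(s+u)-g(s))\,du$. Then
\[
0\le z_1\le z\le z_1+d,\qquad z_1(s_0)=0 .
\]
The function $z_1+a/2=\int_0^1u\,g(s+u)\,du$ is nondecreasing on $(-\infty,s_0]$, so $a'\ge-2z_1'$ almost everywhere. Consequently
\[
S\ge\int_s^{s_0}a'z_1\ge-\int_s^{s_0}2z_1z_1'=z_1(s)^2 .
\]
Thus $z^2\le(\sqrt S+d)^2\le5(S+d^2/4)$, by the Cauchy--Schwarz inequality. This proves \eqref{eq:two}.

The measure $w'e^{-w}ds$ on $(-\infty,s_0]$ is nonnegative and has total mass $q$. Set $\eta=e^{-c}/q=1/(e^c-1)$. Inserting \eqref{eq:two} in \eqref{eq:B} and minimising the resulting quadratic in $z$ yields
\[
B\ge\int_{-\infty}^{s_0}\Big[\Big(\frac34+\frac\eta5\Big)z^2-\frac{wz}{2}\Big]w'e^{-w}ds
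\ge-\frac{1}{12+16\eta/5}\int_0^cy^2e^{-y}dy .
\]
The same bound holds for $\tilde B$. The last integral equals $2e^{-c}(e^c-1-c-c^2/2)$, so
\begin{equation}\label{eq:Q}
Q\ge-q\,\frac{e^c-1-c-c^2/2}{3e^c-11/5}.
\end{equation}

\emph{Step 5: comparison.} By \eqref{eq:P} and \eqref{eq:Q}, it remains to observe that
\[
c^2\Big(3e^c-\frac{11}5\Big)-(24+c^2)\Big(e^c-1-c-\frac{c^2}2\Big)
=c^2\Big(\frac{(c-1)^2}{2}+\frac3{10}\Big)+\sum_{n\ge5}\frac{2n(n-1)-24}{n!}\,c^n ,
\]
and that every term on the right is positive.
\end{IEEEproof}

\subsection{Log-convex profiles}\label{sec:lc}

The exponential profile $L^{-1}e^{-t/L}$ and the power law profile $(\zeta-1)L^{-1}(1+t/L)^{-\zeta}$, $\zeta>1$, used in the experiments of~\cite{ahmed}, are both log-convex. For this class the error is smaller by a factor of order $\sqrt C$.

\begin{theorem}\label{th:lc}
If the profile is log-convex, then for every $\gamma$, $V$ and $C\ge1$,
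\[
\Big(1-\frac4C\Big)\pc\le\ph\le\pc .
\]
The order $1/C$ is attained by the exponential profile.
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:uni}, and the last claim is proved in Sec.~\ref{sec:tight}. For the lower bound we may assume $C\ge5$.

We may also assume that $r=V\lambda$ is continuously differentiable on $(0,\infty)$. Indeed, the averages $n\int_0^{1/n}r(s+u)\,du$, $s>0$, are continuously differentiable, log-convex and at most $r$, and they converge to $r$ in $L^1$. The corresponding functions $m$, $M$ and $H$ then converge pointwise, and so do both sides of the inequality by \eqref{eq:exact}.

Fix $t>0$ and $V>0$. For $s>0$ write $a=r(s)$, $b=r(s+t)$, $b'=r'(s+t)<0$ and $w=w(s,t)$. Convexity of $r$ gives $w\ge tb-t^2b'/2$. Hence $tb\le w$ and
\[
0\le t^2(b^2-b')\le(tb)^2+2(w-tb)\le\max(w^2,2w),
\]
where the last step uses convexity in $tb\in[0,w]$. These bounds justify differentiating twice under the integral in \eqref{eq:m}, and under the expectation defining $m$. They give
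\begin{equation}\label{eq:der}
-t\,m_r'\le\int_0^\infty a\,w\,e^{-w}ds,\qquad
t^2m_r''=t^2\int_0^\infty a(b^2-b')e^{-w}ds\le\int_0^\infty a\max(w^2,2w)\,e^{-w}ds .
\end{equation}

The map $s\mapsto w$ is strictly decreasing, and it sends the measure $a\,ds$ to a measure with density $(1-b/a)^{-1}$ on $(0,w(0,t))$. By log-convexity, $b/a$ is nondecreasing in $s$, so this density is nonincreasing in $w$. Under the probability measure $ae^{-w}ds/m_r$, the variable $w$ is therefore stochastically smaller than an exponential variable of mean one. Put $K=\int_0^\infty\max(y^2,2y)e^{-y}dy=2+4e^{-2}$. Then \eqref{eq:der} gives $-tm_r'\le m_r$ and $t^2m_r''\le Km_r$. Since $\max(w^2,2w)\le2(e^w-1)$, it also gives $t^2m_r''\le2(v-m_r)$. Averaging over $r$, we obtain
\begin{equation}\label{eq:lin}
-t\,m'\le m,\qquad t^2m''\le\min\{Km,\ 2(m(0)-m)\}.
\end{equation}

Let $u=\log(m(0)/m(t))>0$. By \eqref{eq:lin}, $t\,m(t)$ is nondecreasing, and so
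\[
M(t)\le\int_0^t\min\Big\{m(0),\frac{t\,m(t)}{s}\Big\}ds=t\,m(t)(1+u).
\]
Differentiating \eqref{eq:Hprime} at $x=\gamma M(t)$, we find
\begin{equation}\label{eq:curv}
-\frac{x^2H''(x)}{H(x)}=\frac{M^2\,(mm''-m'^2)}{m^3\,(m(0)-m)}\le(1+u)^2\min\Big\{2,\frac{K}{e^u-1}\Big\}<6.7 .
\end{equation}
For the last step, use the first entry of the minimum when $u\le0.82$ and the second when $u\ge0.82$. The function $(1+u)^2/(e^u-1)$ is decreasing, and both bounds are below $6.63$ at $u=0.82$.

By \eqref{eq:star}, $0\le xH'\le H$. Together with \eqref{eq:curv}, this gives $(\log H)''\ge-7.7/x^2$, so $\log H(x)-7.7\log x$ is convex. Recall the standard digamma estimate $\log C-\E[\log G_C]\le\frac1{2C}+\frac1{12C^2}$. Two applications of Jensen's inequality now give, for $C\ge5$,
\[
\log\ph\ge\E[\log H(G_C)]\ge\log\pc-7.7\Big(\frac1{2C}+\frac1{12C^2}\Big)\ge\log\pc-\frac4C .
\]
The claim follows from $e^{-4/C}\ge1-4/C$.
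\end{IEEEproof}

\subsection{Unrestricted profiles}\label{sec:any}

Without a condition on the shape of the profile, no vanishing uniform bound is possible. The limiting error is governed by the constant
\[
\kappa=\max_{v>0}\frac{(1-e^{-v})^2}{v}=0.4072\ldots
\]

\begin{theorem}\label{th:any}
As $C\to\infty$:
\begin{enumerate}
\item[i)] the supremum of $|\ph-\pc|$ over all $\gamma$, $V$ and $\lambda$ tends to $\kappa/2=0.2036\ldots$;
\item[ii)] for each fixed profile $\lambda$, the supremum of $|\ph-\pc|$ over all $\gamma$ and $V$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $0<\varepsilon<1$, let $\omega(\varepsilon)=\sup_{t>0}[m(t)-m((1+\varepsilon)t)]/m(0)$. We first show that
\begin{equation}\label{eq:osc}
H((1+\varepsilon^2)x)-H(x)\le\omega(\varepsilon)+\varepsilon\qquad\text{for all }x>0 .
\end{equation}
Let $x=\gamma M(t)$ and $(1+\varepsilon^2)x=\gamma M(t')$. If $t'\le(1+\varepsilon)t$, then \eqref{eq:osc} is immediate. Otherwise
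\[
\varepsilon t\,m((1+\varepsilon)t)\le M(t')-M(t)=\varepsilon^2M(t)\le\varepsilon^2t\,m(0),
\]
so $m(t)\le(\omega(\varepsilon)+\varepsilon)m(0)$, and \eqref{eq:osc} follows again. From \eqref{eq:exact} and \eqref{eq:osc},
\begin{align*}
\ph-\pc&\le(\omega(\varepsilon)+\varepsilon)\Pr\{G_C>C\}+\Pr\{G_C>(1+\varepsilon^2)C\},\\
\pc-\ph&\le(\omega(\varepsilon)+\varepsilon)\Pr\{G_C<C\}+\Pr\{G_C<C/(1+\varepsilon^2)\}.
\end{align*}
Hence
\begin{equation}\label{eq:half}
|\ph-\pc|\le\tfrac12(\omega(\varepsilon)+\varepsilon)+o(1),
\end{equation}
where $o(1)$ depends only on $\varepsilon$ and $C$.

For i), partition $\R$ into consecutive intervals $I_j$ of length $t$, with a uniformly random offset, and put $v_j=\int_{I_j}r$. A pair with $t<s'-s<(1+\varepsilon)t$ belongs to some $I_j\times I_{j+1}$ with probability at least $1-\varepsilon$. The integrand of \eqref{eq:gap}, integrated over $I_j\times I_{j+1}$, gives
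\[
(1-e^{-v_j})(1-e^{-v_{j+1}})\le\kappa\sqrt{v_jv_{j+1}}\le\kappa\,\frac{v_j+v_{j+1}}2 .
\]
Summing over $j$ and averaging over the offset and over $r$, we obtain $\omega(\varepsilon)\le\kappa/(1-\varepsilon)$. Letting $C\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:half} proves the upper bound. The lower bound is proved in Sec.~\ref{sec:tight}.

For ii), put $W_t(s)=\int_s^{s+t}\lambda$. Concavity of $1-e^{-y}$ gives $e^{-y}-e^{-y'}\le1-y/y'$ for $0<y\le y'$. Therefore, whatever the law of $V$,
\[
\omega(\varepsilon)\le\int_{\{\lambda>0\}}\lambda(s)\,\sup_{t>0}\Big(1-\frac{W_t(s)}{W_{(1+\varepsilon)t}(s)}\Big)ds .
\]
Let $s$ be a Lebesgue point of $\lambda$ with $\lambda(s)>0$. Then $W_t(s)/t\to\lambda(s)$ as $t\to0$, and $W_t(s)$ has a positive finite limit as $t\to\infty$. So $\log W_t(s)$ is a uniformly continuous function of $\log t$, and the supremum above tends to $0$ with $\varepsilon$. Dominated convergence and \eqref{eq:half} complete the proof.
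\end{IEEEproof}

\section{Tightness of the bounds}\label{sec:tight}

Table~\ref{tab} evaluates the bounds for the four profiles listed in~\cite{ahmed}. In the rest of this section we construct the traffic patterns that complete the proofs of Theorems~\ref{th:uni}--\ref{th:any}.

\begin{table}[ht]
\centering
\caption{Guaranteed relative error of $\pc$, for every $\gamma$ and $V$ (rounded up).}\label{tab}
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Profile & Class & Bound & $C=10^3$ & $C=10^4$ & $\ph\le\pc$ guaranteed\\
\hline
Exponential, power law & log-convex & $4/C$ & $0.4\%$ & $0.04\%$ & yes\\
Uniform & nonincreasing & $\delta_C$ & $1.27\%$ & $0.4\%$ & yes\\
Triangular & unimodal & $\delta_C$ & $1.27\%$ & $0.4\%$ & not claimed\\
\hline
\end{tabular}
\end{table}

\emph{The constant $\delta_C$.} Fix $C$. Let $\lambda$ be uniform on $[0,1]$, and take $\gamma=C$ and $V\equiv n$. For $0<y<n$, the function $w(s,y/n)$ equals $y$ on $[0,1-y/n]$ and vanishes outside $[-y/n,1]$. By \eqref{eq:m} and \eqref{eq:M}, as $n\to\infty$,
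\[
\gamma M(y/n)\to C(1-e^{-y}),\qquad m(y/n)/m(0)\to e^{-y}.
\]
Since $H$ is monotone and at most $1$, it converges pointwise to $\min(x/C,1)$. Thus $\pc\to1$ and $\ph\to1-\delta_C$. So $\delta_C$ is optimal for both the absolute and the relative error, already for the uniform profile.

\emph{The order $1/C$.} Take $\lambda(t)=e^{-t}$, $V\equiv1$ and $\gamma=C$. Then $H(x)=H_1(x/C)$ for a concave function $H_1$ that does not depend on $C$. In the notation of \eqref{eq:der} we have $b'<0$, so the Cauchy--Schwarz inequality gives $mm''>m'^2$. Hence the continuous function $H_1''$ is at most $-2\beta$ on $[\frac12,\frac32]$, for some $\beta>0$. Comparing $H_1$ with its tangent at $1$, we get
\[
\pc-\ph\ge\beta\,\E\big[(G_C/C-1)^2;\ |G_C/C-1|\le\tfrac12\big].
\]
By the central limit theorem, the right side is at least a positive constant times $1/C$.

\emph{The constant $\kappa/2$.} Let $v_*$ attain the maximum that defines $\kappa$. Fix $n\ge2$ and $0<\varepsilon\le\frac14$. Take $V\equiv nv_*$, and let $\lambda$ be uniform on the union of the intervals $[j,j+\varepsilon]$, $0\le j<n$. By \eqref{eq:gap}, $m$ is constant on $[1+\varepsilon,2-\varepsilon]$, and
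\[
\frac{m(1-\varepsilon)-m(1+\varepsilon)}{m(0)}=\frac{(n-1)(1-e^{-v_*})^2}{nv_*}=\Big(1-\frac1n\Big)\kappa=:J .
\]
Choose $\gamma$ so that $\gamma M(1+\varepsilon)=C$. Concavity of $M$ gives $\gamma M(1-\varepsilon)\ge C(1-\varepsilon)/(1+\varepsilon)$. The bounds $1-e^{-nv_*}\le m\le nv_*$ give $\gamma M(2-\varepsilon)\ge(1+\beta_n)C$, where $\beta_n=2(1-e^{-nv_*})/(5nv_*)$. Hence $H(x)\le H(C)-J$ for $x\le C(1-\varepsilon)/(1+\varepsilon)$, and $H(x)\le H(C)$ for $x\le(1+\beta_n)C$. It follows that
\[
\pc-\ph\ge J\Pr\Big\{G_C\le C\,\frac{1-\varepsilon}{1+\varepsilon}\Big\}-\Pr\{G_C>(1+\beta_n)C\}.
\]
Letting $\varepsilon\to0$, then $C\to\infty$, and then $n\to\infty$ gives the lower bound $\kappa/2$. The case $n=2$ already gives $\kappa/4>0.1$. So Theorem~\ref{th:uni} fails as soon as a second peak is allowed.

\emph{Lemma~\ref{lem:dfra} cannot be strengthened to log-convexity.} Let $g$ be a smooth unimodal function with compact support that equals $1$ on $[-1,1]$. Let $r$ be $\rho g$ plus a narrow box of unit mass centred at $0$, and put $q=1-e^{-1}$. As the box shrinks, \eqref{eq:M} converges to $\int_0^tm_{\rho g}+qte^{-\rho t}$ for $0<t<1$. Derivatives of concave functions converge with them, so $m_r$ converges on $(0,1)$ to
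\[
\bar m(t)=m_{\rho g}(t)+q(1-\rho t)e^{-\rho t}.
\]
At $t=0$, the $j$th derivative of $m_{\rho g}$ equals $(-1)^j\rho^{j+1}\int g^{j+1}$ for $j=0,1,2$. Hence $\bar m\bar m''-\bar m'^2=-q^2\rho^2+O(\rho^3)$ at $t=0$, which is negative for small $\rho$. Log-convexity is preserved by pointwise limits, so $m_r$ is not log-convex when the box is narrow enough. By \eqref{eq:Hprime}, $H$ is then not concave.

\section{Extension to several classes and content sizes}\label{sec:multi}

Suppose now that each content belongs, independently, to one of finitely many classes. Class $k$ has probability $\pi_k$, profile $\lambda_k$, volume $V_k$ with finite positive mean, and size $\sigma_k\in(0,1]$. The capacity $C\ge1$ is measured in the same unit, and the cache holds the longest initial segment of the recency list that fits. We let $\ph$ denote the byte hit probability, in which each request is weighted by its size. Set
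\[
m(t)=\sum_k\pi_k\,\sigma_k\,\E[m_{V_k\lambda_k}(t)],
\]
and define $M$, $H$ and $\pc=H(C)$ as before. For unit sizes, this weights each class by its share of the requests. It agrees with the multi-class formula of~\cite{ahmed} when the mean volumes are equal.

\begin{theorem}\label{th:multi}
\begin{enumerate}
\item[i)] Let all sizes equal $1$ and let $C$ be an integer. Then Theorems~\ref{th:uni}, \ref{th:lc} and~\ref{th:any}\,i) remain true, with each shape condition imposed on every $\lambda_k$.
\item[ii)] For arbitrary sizes in $(0,1]$ and unimodal profiles $\lambda_k$,
\[
|\ph-\pc|\le\frac{2+\sqrt{C+1}}{2C}\,\pc .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proofs of \eqref{eq:star} and of the upper bounds named in i) use only that $m$ is a mixture of functions $m_r$, with each $r$ of the required shape. The Appendix also applies unchanged to unit sizes, and the examples of Sec.~\ref{sec:tight} remain admissible. This proves i), and shows that \eqref{eq:sandwich} holds under the assumptions of ii).

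For ii), tag a request with weight proportional to its size $\sigma$. Let $A$ be the time since the previous request for the same content, and put $X=\gamma M(A)$, so that $\Pr\{X\le x\}=H(x)$. Let $Y(x)$ be the total size of the other contents requested in the last $M^{-1}(x/\gamma)$ time units. As in the Appendix, $Y$ is independent of $(X,\sigma)$ and is a sum of independent Poisson processes multiplied by the sizes $\sigma_k$. It has jumps at most $1$, mean $x$ and variance at most $x$. The request is a hit exactly when $Y(X)+\sigma\le C$. With $Z_c=\inf\{x:Y(x)>c\}$, we therefore have
\begin{equation}\label{eq:Z}
\E[H(Z_{C-1})]\le\ph\le\E[H(Z_C)].
\end{equation}

Stopping the martingale $Y(x)-x$ at $Z_c\wedge n$ gives $\E[Z_c\wedge n]=\E[Y(Z_c\wedge n)]\le c+1$. The stopped martingale thus has second moment at most $c+1$, uniformly in $n$. Hence $N_c=Y(Z_c)-Z_c$ has mean zero and second moment at most $c+1$, so its positive and negative parts each have mean at most $\frac12\sqrt{c+1}$. Since $c\le Y(Z_c)\le c+1$,
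\[
Z_C-C\le1-N_C,\qquad C-Z_{C-1}\le1+N_{C-1}.
\]
Both $\E[(Z_C-C)^+]$ and $\E[(C-Z_{C-1})^+]$ are therefore at most $1+\frac12\sqrt{C+1}$. Combining this with \eqref{eq:sandwich} and \eqref{eq:Z} proves the claim.
\end{IEEEproof}

\section{Conclusions}

Under shot noise traffic with equal content sizes, the shape of the popularity profile determines the worst-case error of Che's approximation for the overall hit probability. This error has order $1/C$ for log-convex profiles, equals $C^Ce^{-C}/C!$ for unimodal profiles, and tends to $0.2036\ldots$ for unrestricted ones. The first two guarantees cover all the profiles listed in~\cite{ahmed}, at every cache size and without any knowledge of the volume distribution beyond a finite mean.

The constants in Theorem~\ref{th:lc} and Theorem~\ref{th:multi}\,ii) have not been optimised. Our bounds do not address the hit probability of an individual content, or networks of caches.

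\appendix[The exact hit probability]

We recall the argument of~\cite{lt,ogs} for \eqref{eq:exact}. The contents, each marked with its publication time, volume and request times, form a Poisson process. Tag a typical request and place it at time $0$. By the Mecke formula, the other contents keep their original law and are independent of the tagged one.

Let $A$ be the time since the previous request for the tagged content, with $A=\infty$ if there is none. Applying the Mecke formula to the requests for that content, and using the second integral in \eqref{eq:m}, gives $\Pr\{A>t\}=m(t)/m(0)$.

Map each other content that was requested before time $0$ to the age of its latest such request. These ages form a Poisson process on $(0,\infty)$, with mean $\gamma M(t)$ on $(0,t]$ by \eqref{eq:M}. If $T$ is the $C$th smallest age, then $\gamma M(T)$ has the law of $G_C$. The tagged request is a hit exactly when $A<T$. Since $A$ and $T$ are independent,
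\[
\ph=\E\Big[1-\frac{m(T)}{m(0)}\Big]=\E[H(G_C)].
\]

\begin{thebibliography}{99}
\bibitem{fagin} R.~Fagin, ``Asymptotic miss ratios over independent references,'' \emph{J. Comput. Syst. Sci.}, vol.~14, no.~2, pp.~222--250, 1977.
\bibitem{che} H.~Che, Y.~Tung and Z.~Wang, ``Hierarchical web caching systems: modeling, design and experimental results,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20, no.~7, pp.~1305--1314, 2002.
\bibitem{fricker} C.~Fricker, P.~Robert and J.~Roberts, ``A versatile and accurate approximation for LRU cache performance,'' in \emph{Proc. ITC}, 2012.
\bibitem{jiang} B.~Jiang, P.~Nain and D.~Towsley, ``On the convergence of the TTL approximation for an LRU cache under independent stationary request processes,'' \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, vol.~3, no.~4, 2018.
\bibitem{ahmed} M.~Ahmed, S.~Traverso, P.~Giaccone, E.~Leonardi and S.~Niccolini, ``Analyzing the performance of LRU caches under non-stationary traffic patterns,'' arXiv:1301.4909, 2013.
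\bibitem{traverso} S.~Traverso, M.~Ahmed, M.~Garetto, P.~Giaccone, E.~Leonardi and S.~Niccolini, ``Temporal locality in today's content caching: why it matters and how to model it,'' \emph{ACM SIGCOMM Comput. Commun. Rev.}, vol.~43, no.~5, 2013.
\bibitem{olmos14} F.~Olmos, B.~Kauffmann, A.~Simonian and Y.~Carlinet, ``Catalog dynamics: impact of content publishing and perishing on the performance of a LRU cache,'' in \emph{Proc. ITC}, 2014.
\bibitem{lt} E.~Leonardi and G.~L.~Torrisi, ``Modeling least recently used caches with shot noise request processes,'' \emph{SIAM J. Appl. Math.}, vol.~77, no.~2, pp.~361--383, 2017.
\bibitem{ogs} F.~Olmos, C.~Graham and A.~Simonian, ``Cache miss estimation for non-stationary request processes,'' \emph{Stochastic Systems}, vol.~8, no.~1, pp.~75--90, 2018. Numbering follows arXiv:1511.07392.
\bibitem{gao} C.~Gao, D.~Simchi-Levi and H.~Yao, ``Improving hit ratios in LLM serving: from descriptive characterization to prescriptive optimization,'' arXiv:2609.02027, 2026.
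\bibitem{che26} H.~Che et al., ``A note on characteristic time approximations for LRU caching with variable-size objects,'' arXiv:2612.37871, 2026.
\bibitem{bp} R.~E.~Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{bc} R.~E.~Barlow and R.~Campo, ``Total time on test processes and applications to failure data analysis,'' in \emph{Reliability and Fault Tree Analysis}. SIAM, 1975.
\end{thebibliography}

\end{document}
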